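# Investment Gaps of Tight Unit Commitment Formulations: Sharp Bounds for Different Levels of Detail

Claude

*Autonomous unpublished manuscript*

**Abstract**—Investment models often describe ramping by unit commitment (UC) formulations that are convex hulls for two periods, but not for the full horizon. Such a model can build too few units, and we ask how large the shortfall can be. For the standard ramping formulations, we prove that the number of units really needed exceeds the number built by a factor of at most $2-\ln\rho/(\rho-1)<2$, where $\rho$ is the ratio of maximum to minimum output. The bound holds for all demands, horizons, and ramp limits, and it is sharp. It remains sharp when integrality is enforced and when the convex hulls of any fixed number of consecutive periods are added. More detailed models behave differently. No-load costs can be underestimated by a worst-case factor of $(1+o(1))\log_2\rho$, and restricted start-up capabilities make the investment factor unbounded. With minimum up times, a model can accept a demand that no fleet of any size can serve.

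## Nomenclature

The main symbols are listed here. We write $[x]^+=\max\{x,0\}$.

*Sets and indices:*

- $t\in\mathcal T=\{0,\dots,T\}$: time periods
- $X$: feasible schedules of one real unit

*Parameters:*

- $D_t$: demand in period $t$
- $\underline P,\ \overline P$: minimum and maximum output, with $0<\underline P<\overline P$
- $L=\overline P-\underline P$, $\ \rho=\overline P/\underline P$, $\ \kappa=\overline P/L=\rho/(\rho-1)$
- $R^{\rm up},R^{\rm dn}\in(0,L]$: ramp limits, written $R$ when they are equal
- $\underline P+a,\ \underline P+b$: start-up and shut-down capabilities, with $0\le a\le R^{\rm up}$ and $0\le b\le R^{\rm dn}$
- $d=\max\{R^{\rm up}-a,\ R^{\rm dn}-b\}$
- $T^{\rm up},T^{\rm dn}$: minimum up and down times

*Variables:*

- $N$: number of units built
- $u_t,v_t,w_t$: number of units that are up, start up, and shut down in period $t$
- $p_t$: output in period $t$
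- $q_t=p_t-\underline Pu_t$: output above the minimum

## I. Introduction

Planning models decide how many generators to build, and they use unit commitment (UC) constraints to judge whether those generators can follow the demand. To keep the models solvable, identical units are clustered [2] or the commitment variables are relaxed [3]. The quality of the resulting plan then depends on the tightness of the UC formulation.

Elgersma et al. [1] recently organized the small tight formulations by level of detail. Building on Damcı-Kurt et al. [4], and independently of Tian et al. [5], they proved that their tight ramping models are convex hulls for two periods. They also showed that this property survives the addition of an investment variable. Planning horizons are much longer than two periods, however, and these results do not say how far the investment can then be from the one that is needed.

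Tighter formulations are available at a larger size. Pan and Guan obtained the three-period convex hull [6], as well as multi-period hulls for special ramp limits and for one-sided ramping [7]. Yang et al. [8] derived formulations on sliding windows of any chosen length. Exact extended formulations for the whole horizon exist too [9], [10], but they need many additional variables.

It is also known that small clustered formulations overstate flexibility. Meus et al. [11] and Knueven et al. [12] identified aggregate schedules that cannot be divided over the units. Morales-España and Tejada-Arango [13] measured cost errors of up to 3% in case studies, and reduced them by ordering the units of a cluster. Duan and Li [14] recently gave a counterexample to the exactness of two improved aggregate formulations, for a fixed fleet with fixed commitment counts. These works establish that errors occur. To our knowledge, no worst-case bound is known on the number of additional units that the errors make necessary.

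This paper makes four contributions:

1) We prove that the ramping models of [1] underestimate the required number of units by a factor of at most $\gamma(\rho)=2-\ln\rho/(\rho-1)$. The proof gives an explicit dispatch rule without memory or foresight.
2) We prove that this factor is sharp, even with integer commitments and with the convex hull of every $k$ consecutive periods, for any fixed $k$. For equal ramp limits, we also determine exactly when the two-period hull has no error.
3) We show that the factor is unbounded with restricted start-up capabilities, and can be infinite with minimum up times.
4) For equal ramp limits, we determine the worst-case factor for no-load costs, including its leading constant.

Section II recalls the formulations and defines the investment gap. Section III analyzes this gap from the least to the most detailed model, and then treats no-load costs and complete energy systems.

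## II. Background UC Modeling

This section describes a real unit, the formulations that approximate a fleet of such units, and the measure by which we compare the two.

### A. Generator properties

A schedule $(p,u)$ belongs to $X$ if $u$ is binary, $0\le q_t\le Lu_t$ for all $t$, and the following hold for all $t\ge1$:

$$-R^{\rm dn}\le q_t-q_{t-1}\le R^{\rm up},\qquad q_t\le a\ \text{ if }u_{t-1}=0,\qquad q_{t-1}\le b\ \text{ if }u_t=0.$$

After a start-up (shut-down), the unit also stays up (down) for at least $T^{\rm up}$ ($T^{\rm dn}$) periods, or until the horizon ends. Unless stated otherwise, $T^{\rm up}=T^{\rm dn}=1$. As in [1], no initial state is prescribed.

### B. Formulations with investment

We keep the model names of [1], write the constraints in terms of $q$, and denote the investment variable by $N$. All constraints apply to a cluster of identical units. The LP relaxation is the same if sufficiently many identical candidates are modeled individually, because their variables can be summed or averaged.

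---
**Model I-E2**: Generation limits, ramping, and start-up and shut-down capabilities

$$0\le q_t\le Lu_t,\qquad u_t\le N \tag{1a}$$
$$q_t-q_{t-1}\le a\,u_t+(R^{\rm up}-a)\,u_{t-1} \tag{1b}$$
$$q_{t-1}-q_t\le b\,u_{t-1}+(R^{\rm dn}-b)\,u_t \tag{1c}$$

---
**Model I-E2-T**: Constraints (1a)–(1c) and the remaining two-period facets

$$q_t-q_{t-1}\le R^{\rm up}u_t,\qquad q_{t-1}-q_t\le R^{\rm dn}u_{t-1} \tag{2a}$$
$$q_t\le a\,u_t+(L-a)\,u_{t-1},\qquad q_{t-1}\le b\,u_{t-1}+(L-b)\,u_t \tag{2b}$$

---

The ramping models **I-E** and **I-E-T** are the special cases of these two models with $d=0$. All four are 1bin models. The 3bin model also contains start-up and shut-down variables, which are taken to be zero outside $\{1,\dots,T\}$.

---
**Model II-E2**: Constraint (1a), ramping, capabilities, and minimum up and down times

$$u_t-u_{t-1}=v_t-w_t,\qquad v_t,w_t\ge0 \tag{3a}$$
$$\sum_{i=t-T^{\rm up}+1}^{t}v_i\le u_t,\qquad \sum_{i=t-T^{\rm dn}+1}^{t}w_i\le N-u_t \tag{3b}$$
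$$q_t-q_{t-1}\le R^{\rm up}u_t-(R^{\rm up}-a)\,v_t \tag{3c}$$
$$q_{t-1}-q_t\le R^{\rm dn}u_{t-1}-(R^{\rm dn}-b)\,w_t \tag{3d}$$
$$q_t\le Lu_t-(L-a)\,v_t-(L-b)\,w_{t+1} \tag{3e}$$

---

If $T^{\rm up}=1$, two constraints take the place of (3e). One has $[a-b]^+$ instead of $L-b$, and the other has $[b-a]^+$ instead of $L-a$.

Since $v_t\ge u_t-u_{t-1}$ and $w_t\ge u_{t-1}-u_t$, constraints (3c) and (3d) imply (1b) and (1c). Hence all five models imply (1a)–(1c).

### C. Defining the investment gap

For a formulation $F$, let $N_F(D)$ be the smallest $N$ for which its LP relaxation has a solution satisfying the balance constraint $p=D$. We compare it with

$$N^*(D)=\min\{\nu\ge0:\ (D,u)\in\nu\,{\rm conv}(X)\text{ for some }u\},$$

which is $\infty$ if no such $\nu$ exists. The sets $\nu\,{\rm conv}(X)$ grow with $\nu$, because $0\in X$.

Any fleet that serves $D$ has at least $N^*(D)$ units. Conversely, if the data are rational and $N^*(D)<\infty$, clearing denominators shows that some multiple $\lambda D$ is served by exactly $\lambda N^*(D)$ real units. Thus $N^*$ is the true requirement in a large system, free of rounding effects.

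The **investment gap** of $F$ is the supremum of $N^*(D)/N_F(D)$ over all horizons and all $D\ne0$ with $N_F(D)<\infty$. A formulation that is the convex hull for every horizon has gap 1. This applies to Models I, II, and II-E of [1], which have no ramping.

A small example shows how errors arise. Let $\underline P=40$, $\overline P=100$, $R=15$, and $d=0$. Model I-E-T accepts

$$N=2,\qquad u=(0,2,1,2),\qquad p=(0,110,85,155).$$

Two real units must each produce 55 in period 1, so neither can exceed 70 in period 2. Both must therefore stay up to deliver 85, after which they reach at most 115. In the model, the unit that shuts down hands its ramping progress to the unit that stays up. This is a multi-period form of what Knueven et al. [12] call stealing ramping capability.

## III. Investment Gaps of UC Formulations

The results of this section are expressed in terms of

$$\gamma(\rho)=2-\frac{\ln\rho}{\rho-1},$$

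which increases from 1 to 2 as $\rho$ increases from 1 to $\infty$. For minimum outputs of 50%, 40%, and 20% of capacity, it is approximately 1.31, 1.39, and 1.60.

### A. Level I: 1bin UC Models

#### 1) Ramping: upper bound

We first show how real units can follow any solution of the weakest formulation. Unit $i$ follows the average level $q_t/N$, but only above a threshold $\tau_i$. The thresholds are chosen so that the units following this level can stay up during the deepest drop in demand that (1a) permits. Additional units at minimum output supply the remainder. As in [13], units are committed in a fixed order.

**Theorem III.1.** *Let $\Gamma=\gamma(\rho)+d/(2\underline P)$. Let $(p,u,N)$ satisfy (1a)–(1c), where $N$ is a positive integer and $u$ may be fractional. Then $\lceil\Gamma N\rceil$ real units can produce a total output in $[p_t,\ p_t+\underline P)$ in every period, with the state of each unit in period $t$ depending only on $(p_t,u_t)$.*

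*Moreover, every formulation that implies (1a)–(1c) has an investment gap of at most $\Gamma$.*

*Proof.* Define thresholds by

$$\tau_1=0,\qquad \tau_{i+1}=\tau_i+\frac{\underline P}{\kappa N-i}\qquad(i=1,\dots,N-1).$$

They are increasing, since $\kappa>1$. We need two properties of them. The first is

$$\kappa N\tau_j-\sum_{i\le j}(\tau_j-\tau_i)=(j-1)\underline P\qquad(j=1,\dots,N). \tag{4}$$

Indeed, the left-hand side is zero for $j=1$, and from $j$ to $j+1$ it increases by $(\kappa N-j)(\tau_{j+1}-\tau_j)=\underline P$. The second is

$$\sum_{i=1}^N\tau_i=\underline P\sum_{j=1}^{N-1}\frac{N-j}{\kappa N-j}\le\underline P\int_0^N\frac{N-s}{\kappa N-s}\,ds=\underline PN\big(\gamma(\rho)-1\big). \tag{5}$$

The inequality holds because the integrand is nonnegative and decreasing. The integral equals $N-(\kappa-1)N\ln\frac{\kappa}{\kappa-1}$, where $\kappa-1=1/(\rho-1)$ and $\kappa/(\kappa-1)=\rho$.

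We now define the dispatch rule. Let $x_t=q_t/N\in[0,L]$, and put

$$z_{it}=\Big[x_t-\tau_i-\frac{d\,(i-1)}{N}\Big]^+\ \ (i\le N),\qquad Z_t=\sum_{i=1}^Nz_{it},\qquad n_t=\Big\lceil\frac{p_t-Z_t}{\underline P}\Big\rceil .$$

For $i>N$, let $z_{it}=0$. In period $t$, units $1,\dots,n_t$ are up, and each such unit $i$ produces $\underline P+z_{it}$.

We claim that

$$n_t<i\le N\quad\Longrightarrow\quad u_t\le i-1\ \text{ and }\ x_t\le\tau_i. \tag{6}$$

Since $Z_t\le Nx_t=q_t$, we have $n_t\ge u_t$, which gives the first conclusion. For the second, let $j$ be the number of thresholds strictly below $x_t$. It suffices to show that $n_t\ge j$, and we may assume that $j\ge1$. By (1a), $p_t\ge\underline Pq_t/L+q_t=\kappa Nx_t$. Using (4), we obtain

$$p_t-Z_t\ \ge\ \kappa Nx_t-\sum_{i\le j}(x_t-\tau_i)\ =\ (\kappa N-j)(x_t-\tau_j)+(j-1)\underline P\ >\ (j-1)\underline P.$$

Hence $n_t\ge j$, which proves (6).

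By (6), $z_{it}=0$ whenever unit $i$ is down. Thus $z_{it}$ is the output of unit $i$ above its minimum in every period. The total output is $\underline Pn_t+Z_t\in[p_t,\ p_t+\underline P)$.

Next, we verify that every schedule lies in $X$. Units $i>N$ are either down or at minimum output, which is always feasible. For $i\le N$, we have $0\le z_{it}\le L$. Constraints (1a)–(1c) give $-R^{\rm dn}\le x_t-x_{t-1}\le R^{\rm up}$. The same bounds hold for $z_{it}-z_{i,t-1}$, because $z_{it}$ is a nondecreasing 1-Lipschitz function of $x_t$. If unit $i$ is down in period $t-1$, then (1b) and (6) give

$$x_t\le x_{t-1}+\frac{a\,u_t+(R^{\rm up}-a)\,u_{t-1}}{N}\le\tau_i+a+\frac{d\,(i-1)}{N},$$

so $z_{it}\le a$. In the same way, (1c) and (6) give $z_{i,t-1}\le b$ if unit $i$ is down in period $t$.

To count the units, we use (5):

$$q_t-Z_t=\sum_{i=1}^N(x_t-z_{it})\le\sum_{i=1}^N\Big(\tau_i+\frac{d\,(i-1)}{N}\Big)\le\underline PN(\Gamma-1).$$

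Therefore $(p_t-Z_t)/\underline P=u_t+(q_t-Z_t)/\underline P\le\Gamma N$, and $n_t\le\lceil\Gamma N\rceil$.

Finally, let $(p,u,N)$ be any solution of (1a)–(1c) with real $N>0$. For a positive integer $n$, apply the first part to $(n/N)(p,u,N)$, and divide the total output by $\lceil\Gamma n\rceil$. The result lies in the projection of ${\rm conv}(X)$ onto the outputs, and it tends to $p/(\Gamma N)$ as $n\to\infty$. The projection is closed, so $N^*(p)\le\Gamma N$. ∎

#### 2) Ramping: lower bound

Theorem III.1 uses neither integrality of $u$ nor the facets (2b). One might therefore expect that these, or facets over more periods, improve the factor $\gamma(\rho)$. We show that they do not.

We call a formulation **$k$-local** if it accepts every $(p,u,v,w,N)$ that, on each window of $k$ consecutive periods, coincides with the sum of $N$ schedules in $X$. These schedules may differ between windows. The variables $v_t$ and $w_t$ belong to a window if both $t-1$ and $t$ do.

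The 1bin models are 2-local, and Model II-E2 is $k$-local for $k=\max\{3,T^{\rm up}+1,T^{\rm dn}+1\}$. The intersection of the exact convex hulls of all $k$-period windows is $k$-local as well. Imposing integrality, or adding auxiliary variables that are private to a window, does not change this.

**Theorem III.2.** *Let $k\ge2$ and $kR^{\rm up}\le L$, and let $R^{\rm dn}$, $a$, $b$, $T^{\rm up}$, and $T^{\rm dn}$ be arbitrary. Every $k$-local formulation has a solution with integer $u$, $v$, $w$, and $N$ for which*

$$\frac{N^*(p)}{N}\ \ge\ \gamma(\rho)-C_\rho\sqrt{kR^{\rm up}/L},$$

*where $C_\rho$ depends only on $\rho$.*

*Proof.* Let $N=\big\lfloor\sqrt{L/(kR^{\rm up})}\big\rfloor\ge1$ and $s=\lceil L/(NR^{\rm up})\rceil$. The solution consists of cycles $j=0,\dots,N-1$, each with four phases:

| Phase | Number of periods | $u$ | $q$ |
|---|---|---|---|
| 1 | $k$ | $j$ | $jL$ |
| 2 | $k$ | $N$ | $jL$ |
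| 3 | $s-1$ | $N$ | $jL+iL/s$ for $i=1,\dots,s-1$ |
| 4 | $k$ | $N$ | $(j+1)L$ |

We set $v_t=[u_t-u_{t-1}]^+$ and $w_t=[u_{t-1}-u_t]^+$.

The state changes in three kinds of events: a start-up after phase 1, a ramp from phase 2 to phase 4, and a shut-down after phase 4. Consecutive events are separated by $k-1$ transitions without change. A window has $k-1$ transitions, so it meets at most one event. Each event, extended by constant states on both sides, is realized by $N$ real units:

- In the start-up, $j$ units stay at $\overline P$, and the others start up and stay at $\underline P$.
- In the ramp, all units are up and share the output equally. Each ramps by $L/(Ns)\le R^{\rm up}$ per period.
- In the shut-down, $j+1$ units stay at $\overline P$, and the others shut down from $\underline P$.

No unit switches more than once, so the minimum up and down times hold. Constant schedules realize the windows without an event. Thus every $k$-local formulation accepts the solution.

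Now suppose that $(p,u')\in\nu\,{\rm conv}(X)$, and let $q'=p-\underline Pu'$. Let $t_j$ be the last period of phase 1 in cycle $j$, and let $n_j=u'_{t_j}$. Since $p_{t_j}=j\overline P$, we have $q'_{t_j}=j\overline P-\underline Pn_j$.

Every schedule in $X$ satisfies $q_{t'}-q_t\le(t'-t)R^{\rm up}u_{t'}$ for $t<t'$. This follows from the ramp limit if $u_{t'}=1$, and from $q_{t'}=0$ otherwise. The inequality is homogeneous, so $(q',u')$ satisfies it too. Furthermore,

$$(t_{j+1}-t_j)R^{\rm up}=(s-1+3k)R^{\rm up}\le\Lambda:=\frac LN+\frac{3L}{N^2}.$$

It follows that $\overline P-\underline P(n_{j+1}-n_j)\le\Lambda n_{j+1}$. Starting from $n_0\ge0$, induction gives

$$n_j\ \ge\ \frac{\overline P}{\Lambda}\Big(1-\big(1+\Lambda/\underline P\big)^{-j}\Big). \tag{7}$$

Every schedule in $X$ also satisfies $p_{t+1}\le q_t+\underline P+R^{\rm up}$. At $t=t_j$, this yields

$$\underline PN+jL\ \le\ j\overline P-\underline Pn_j+(\underline P+R^{\rm up})\,\nu,$$

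or equivalently

$$\nu\ \ge\ \frac{\underline P}{\underline P+R^{\rm up}}\,(N-j+n_j). \tag{8}$$

Choose $\theta=\ln\rho/(\rho-1)<1$ and $j=\lfloor\theta N\rfloor\le N-1$. In what follows, the constants in $O(\cdot)$ depend only on $\rho$. Since $L/\underline P=\rho-1$, we have $j\ln(1+\Lambda/\underline P)=\ln\rho+O(1/N)$. Inequality (7) then gives

$$n_j/N\ \ge\ \kappa(1-1/\rho)-O(1/N)\ =\ 1-O(1/N).$$

Because $R^{\rm up}\le L/N^2$, inequality (8) gives $\nu/N\ge2-\theta-O(1/N)$. The theorem follows from $1/N\le2\sqrt{kR^{\rm up}/L}$. ∎

Together, the two theorems determine the worst case for the ramping models.

**Corollary III.3.** *Fix $\underline P$ and $\overline P$. The supremum over all ramp limits of the investment gap of Model I-E is exactly $\gamma(\rho)$. The same holds for Model I-E-T, also after adding the convex hulls of all $k$-period windows for any fixed $k$.*

*Proof.* Theorem III.1 with $d=0$ gives the upper bound. Theorem III.2 with $R^{\rm up}\to0$ gives the lower bound. ∎

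The ratio $L/R^{\rm up}$ is the ramp time of the unit, measured in periods. A given generator therefore approaches the worst case as the time resolution is refined. To avoid this, the windows must cover a nonvanishing fraction of the ramp time.

#### 3) Ramping: fast units

At the other extreme, the two-period facets can suffice for every horizon. Pan and Guan [7] described multi-period hulls with start-up variables for $L=R$, and for $L=2R$ with $a=b=0$. The next proposition gives the exact boundary for Model I-E-T. Its proof is in Appendix A.

**Proposition III.4.** *Let $d=0$ and $R^{\rm up}=R^{\rm dn}=R$. If $L\le2R$, then the LP relaxation of Model I-E-T is $N\,{\rm conv}(X)$ for every horizon. If $L>2R$, then its investment gap exceeds 1, already on three periods.*

#### 4) Start-up and shut-down capabilities

For Models I-E2 and I-E2-T, Theorem III.1 contains the additional term $d/(2\underline P)$. This term vanishes as both ramp limits tend to zero, so the gaps of these models also converge to $\gamma(\rho)$. In general, however, a term of this order is needed, and the gap can exceed any constant.

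**Proposition III.5.** *Let $R^{\rm up}=L$, $a=0$, and $R^{\rm dn}=b=L/4$, so that $d=L$. Then Models I-E2, I-E2-T, and II-E2 have an investment gap of at least $1+d/(4\underline P)=(\rho+3)/4$.*

*Proof.* Substitution shows that all three models accept

$$N=2,\qquad u=(1,2,2,0),\qquad q=(0,\ L,\ L/2,\ 0),$$

with $v_1=1$, $w_3=2$, and all other $v_t$ and $w_t$ zero. The corresponding demand has $D_0=\underline P$, $D_1=2\underline P+L$, and $D_3=0$.

Every real schedule that contributes to this demand is down in period 3, so it has $q_1\le b+R^{\rm dn}=L/2$. It also has $q_1=0$ if $u_0=0$. Hence it satisfies

$$p_1\le\underline P+\frac L2\,u_0\le\underline P+\frac{L}{2\underline P}\,p_0.$$

Summing with total weight $\nu$ gives $2\underline P+L\le\underline P\nu+L/2$, so $\nu\ge2\big(1+L/(4\underline P)\big)$. ∎

### B. Level II: 3bin UC Models

#### 1) Ramping and start-up and shut-down capabilities

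If $T^{\rm up}=T^{\rm dn}=1$, then Model II-E2 implies (1a)–(1c) and is 3-local. Theorems III.1 and III.2 both apply, so its gap also tends to $\gamma(\rho)$ as the ramp limits tend to zero. The start-up and shut-down variables do not improve this limit.

#### 2) Minimum up times

The rule of Theorem III.1 switches additional units on and off freely. Minimum up times remove this freedom, and additional units may then be of no help at all. In contrast to the counterexample in [14], the next result allows any fleet size and any commitment.

**Theorem III.6.** *Let $d=0$, $R^{\rm up}=R^{\rm dn}=R$, $L\ge3R$, and $T^{\rm up}\ge5$, with any $T^{\rm dn}$. For every $T\ge5$, Model II-E2 has a solution with integer commitments and $N=2$ such that $N^*(p)=\infty$.*

*Proof.* Take

$$u=(0,1,1,2,2,2),\qquad q=R\cdot(0,1,2,4,2,0),$$

and repeat the last state until the horizon ends. Let $v_1=v_3=1$, and let all other $v_t$ and $w_t$ be zero. Constraints (1a) and (3a)–(3d) hold by substitution. Constraint (3e) goes beyond (1a) only in periods 1 and 3, where it reads $R\le R$ and $4R\le L+R$.

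We claim that every schedule in $X$ satisfies

$$p_3\ \le\ \rho\,p_0+\frac{R}{\underline P+R}\,p_2+\frac{\underline P+R}{\underline P}\,p_5. \tag{9}$$

This is clear if $u_3=0$. It is also clear if $u_0=1$, since then $\rho p_0\ge\overline P$. Otherwise, the unit starts up in period 1, 2, or 3, so it is still up in period 5. Write $p_3=\underline P+R+z$. The ramp limit gives $p_5\ge\underline P+[z-R]^+$, so the last term of (9) is at least $\underline P+R+[z-R]^+$. This settles the case $z\le0$.

If $z>0$, then $q_2\ge z$, and so $p_2\ge\underline P+z$. The middle term of (9) is then at least $R(\underline P+z)/(\underline P+R)\ge\min\{z,R\}$. Since $\min\{z,R\}+[z-R]^+=z$, the claim follows.

Inequality (9) is homogeneous, so it holds on $\nu\,{\rm conv}(X)$ for every $\nu$. The solution above has $p_0=0$, $p_2=\underline P+2R$, $p_3=2\underline P+4R$, and $p_5=2\underline P$. It violates (9) by $\underline PR/(\underline P+R)>0$. ∎

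The violation grows in proportion when the solution is scaled. Thus a fixed tolerance in the balance constraint, such as the one in Theorem III.1, does not remove the problem.

#### 3) Overview of proven gaps

Table I collects the results for both levels.

**Table I.** Investment gaps of UC formulations

| Model | Conditions | Investment gap | Proven in |
|---|---|---|---|
| I, II, II-E | no ramping | $1$ | [1] |
| I-E-T | equal ramp limits | $1$ if and only if $L\le2R$ | Proposition III.4 |
| I-E, I-E-T | supremum over ramp limits | exactly $\gamma(\rho)$ | Corollary III.3 |
| I-E2, I-E2-T, II-E2 | $T^{\rm up}=T^{\rm dn}=1$ | at most $\gamma(\rho)+d/(2\underline P)$ | Theorem III.1 |
| I-E2, I-E2-T, II-E2 | certain units with $d=L$ | at least $1+d/(4\underline P)$ | Proposition III.5 |
| any $k$-local model | $kR^{\rm up}\le L$ | at least $\gamma(\rho)-C_\rho\sqrt{kR^{\rm up}/L}$ | Theorem III.2 |
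| II-E2 | equal ramp limits, $d=0$, $L\ge3R$, $T^{\rm up}\ge5$ | $\infty$ | Theorem III.6 |

### C. Extension to no-load costs and energy system models

Investment costs depend on the largest number of units that are up, whereas no-load costs depend on $\sum_tu_t$. For this sum, no constant factor is possible, even in the ramping models. Running all units at minimum output gives a factor $\rho$ immediately. The next theorem shows that the true worst case is $(1+o(1))\log_2\rho$. Its proof is in Appendix B.

**Theorem III.7.** *Let $d=0$, $R^{\rm up}=R^{\rm dn}=R$, and $I=\lceil\log_2(\overline P/(\underline P+R))\rceil$.*

*(i) For every solution $(p,u,N)$ of the LP relaxation of Model I-E, there is a $u'$ such that*

$$(p,u')\in(1+I)N\,{\rm conv}(X)\qquad\text{and}\qquad\sum_tu'_t\le(1+I)\sum_tu_t.$$

*(ii) As $\rho\to\infty$, there are ramp limits $R$ and solutions $(p,u,N)$ of Model I-E-T with integer $u\neq0$ such that every $(p,u')$ in any multiple of ${\rm conv}(X)$ has*

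$$\sum_tu'_t\ge(1-o(1))\log_2\rho\,\sum_tu_t.$$

Both upper bounds preserve the output of the cluster in every period, so they carry over to complete systems. Consider an energy system model with clusters $g$, each with $T^{\rm up}=T^{\rm dn}=1$, unlimited candidates, and investment costs $C^{\rm inv}_gN_g$. Assume that all costs are nonnegative and that there are no start-up or shut-down costs. Assume also that the production costs and the system constraints, such as network limits, involve the clusters only through their outputs.

Let $z^{\rm LP}$ be the optimal value when the clusters are described by LP relaxations from Section II-B, and let $N_g$ be the corresponding investments. Let $z^*$ be the optimal value when the exact convex hulls are used.

**Corollary III.8.** *Without no-load costs,*

$$z^*-z^{\rm LP}\le\sum_g(\Gamma_g-1)\,C^{\rm inv}_gN_g.$$

*With time-independent no-load costs, and with all units as in Theorem III.7,*

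$$z^*\le\max_g(1+I_g)\,z^{\rm LP}.$$

*Proof.* Apply Theorem III.1 or Theorem III.7(i) to each cluster of an optimal LP solution. The system constraints and production costs are unaffected, and the other costs grow by at most the stated factors. ∎

The rule of Theorem III.1 uses only the current period. It therefore also applies to stochastic models on scenario trees, where it preserves nonanticipativity.

## IV. Conclusion

We determined what two-period tightness guarantees for investments over long horizons. For Models I-E and I-E-T, the worst-case factor by which the required number of units is underestimated is exactly $2-\ln\rho/(\rho-1)$. For a unit with a minimum output of 40%, a margin of 39% always suffices in a large system, and no margin below 38.9% suffices for all demands and ramp limits. Neither integrality nor convex hulls over windows of fixed length reduce this margin. Restricted start-up capabilities and minimum up times can make the error much larger.

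These are worst-case results. The lower bounds use specially constructed demands and an exact balance, without storage or free curtailment, so errors in case studies may be far smaller. We have not determined the best coefficient of $d/\underline P$ in Theorem III.1, which lies between $1/4$ and $1/2$. Upper bounds for minimum down times, for minimum up times of two to four periods, and for start-up costs also remain open.

## Appendix

In both appendices, $d=0$ and the ramp limits equal $R$. The set $X$ then consists of the schedules with binary $u$, $0\le q_t\le Lu_t$, and $|q_t-q_{t-1}|\le R$. The proofs use two standard tools: decomposition into level sets and decreasing rearrangement.

### A. Proof of Proposition III.4

Let $L\le2R$. By scaling, we may take $N=1$. Every point of ${\rm conv}(X)$ satisfies the model, so we only need to decompose a given LP solution.

Put $e=L-R\in[0,R]$. Divide the range $[0,L]$ into layers of thickness $e$, $R-e$, and $e$, omitting any layer of thickness zero. Filling the layers from below gives

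$$q_t=e\,\alpha_t+(R-e)\,\beta_t+e\,\omega_t,\qquad u_t\ge\alpha_t\ge\beta_t\ge\omega_t\ge0,$$

where $e\alpha_t=\min\{q_t,eu_t\}$ and $e\omega_t=[q_t-Ru_t]^+$. For $\theta\in[0,1)$, define

$$u_t(\theta)=\mathbf 1[u_t>\theta],\qquad q_t(\theta)=e\,\mathbf 1[\alpha_t>\theta]+(R-e)\,\mathbf 1[\beta_t>\theta]+e\,\mathbf 1[\omega_t>\theta].$$

These schedules average to $(q,u)$, satisfy the generation limits, and have $q_t(\theta)\in\{0,e,R,L\}$. The ramp limit can fail only if $e>0$ and the values $L$ and $0$ occur in adjacent periods. For adjacent periods $s$ and $t$, constraints (2a) and (2b) give $e\omega_t\le\min\{q_s,eu_s\}=e\alpha_s$, which excludes this. Hence all these schedules lie in $X$.

Now let $L>2R$. The LP relaxation accepts

$$N=1,\qquad u=\Big(\frac{L-2R}{L-R},\,1,\,1\Big),\qquad q=(L-2R,\ L-R,\ L),$$

which has $p_2=\overline P$ and $p_0<\overline P-2R$. Suppose that $N^*(p)\le1$. Then every schedule in the convex combination produces $\overline P$ in period 2. Each such schedule has $q_0\ge L-2R>0$, so it produces at least $\overline P-2R$ in period 0. This is a contradiction. ∎

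### B. Proof of Theorem III.7

*Part (i).* Let $K=\bigcup_{\nu\ge0}\nu\,{\rm conv}(X)$, which is a convex cone. We construct $u'$ in four steps.

*Step 1: building blocks.* Call $f\in[0,\overline P]^{\mathcal T}$ admissible if $[f_t-\underline P]^+$ changes by at most $R$ per period. For an admissible $f$ and $\theta\in[0,1)$, the schedule with $u_t=\mathbf 1[f_t>\theta\underline P]$ and $q_t=[f_t-\underline P]^+$ lies in $X$. Averaging over $\theta$ shows that

$$\big(f,\ \min\{1,f/\underline P\}\big)\in{\rm conv}(X).$$

In addition, $(\underline Pc,c)\in K$ for every vector $c\ge0$, by combining one-period runs at minimum output.

*Step 2: decomposition.* For $h\ge0$, let $E_h=\{t:q_t>h\}$. Then

$$p=\underline P\,(u-q/L)+\kappa\int_0^\infty\mathbf 1_{E_h}\,dh, \tag{10}$$

where $u-q/L\ge0$ and the integral is a finite nonnegative combination.

Let $\delta_h(t)$ be the distance from $t$ to $\mathcal T\setminus E_h$, taken as $\infty$ if that set is empty. Put $y_h(t)=\min\{\underline P+R\delta_h(t),\ \overline P\}$ for $t\in E_h$, and $y_h(t)=0$ otherwise. With $H_i=2^{-i}\overline P$, define

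$$\psi_i(y)=\big[\min\{y,\ H_i-y\}\big]^+,\qquad\text{so that}\qquad\frac{\psi_i(y)}{H_i}=\frac{\min\{y,H_{i+1}\}}{H_{i+1}}-\frac{\min\{y,H_i\}}{H_i}.$$

On $E_h$, we have $y_h\ge\underline P+R\ge H_I$. Summing the telescoping terms therefore gives

$$\mathbf 1_{E_h}=\frac{y_h}{\overline P}+\sum_{i=0}^{I-1}\frac{\psi_i(y_h)}{H_i}. \tag{11}$$

The vector $y_h$ is admissible, because $\zeta:=[y_h-\underline P]^+=\min\{R\delta_h,L\}$ changes by at most $R$ per period. So is $\psi_i(y_h)$, because

$$[\psi_i(y_h)-\underline P]^+=\big[\min\{\zeta,\ H_i-2\underline P-\zeta\}\big]^+.$$

Moreover, $\psi_i(y_h(t))>0$ only if $1\le\delta_h(t)\le r_i:=\lfloor(H_i-\underline P)/R\rfloor$. Here $r_i\ge1$, since $H_i>\underline P+R$ for $i<I$.

We substitute (11) into (10) and apply Step 1 to every term. The terms $y_h/\overline P$ contribute a commitment of $\kappa q_t/\overline P=q_t/L$ in total. We obtain $(p,u')\in K$ with

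$$u'_t\le u_t+\sum_{i=0}^{I-1}\frac{\kappa}{H_i}\,W_t(r_i), \tag{12}$$

where

$$W_t(r)=\int_0^\infty\mathbf 1[1\le\delta_h(t)\le r]\,dh=q_t-\min_{s\in\mathcal T:\,|s-t|\le r}q_s.$$

*Step 3: bounding the commitment.* With $d=0$, constraints (1a)–(1c) give $W_t(1)\le Ru_t$ and $W_t(r)\le rRN$. In each maximal interval of $E_h$, and for each $j\ge1$, there are at most as many periods with $\delta_h=j$ as with $\delta_h=1$. Integrating over $h$ gives

$$\sum_tW_t(r)\le r\sum_tW_t(1)\le rR\sum_tu_t.$$

Furthermore, $\kappa r_iR/H_i\le\kappa(1-\underline P/H_i)\le\kappa(1-\underline P/\overline P)=1$. Hence (12) yields $u'_t\le(1+I)N$ and $\sum_tu'_t\le(1+I)\sum_tu_t$.

*Step 4: bounding the fleet.* Write $(p,u')=\sum_l\lambda_l(p^l,u^l)$, with $\lambda_l>0$ and $(p^l,u^l)\in X$. For $\theta\ge0$, define

$$u_t(\theta)=\mathbf 1[u'_t>\theta],\qquad q_t(\theta)=\min\Big\{z\ge0:\ \sum_l\lambda_l\mathbf 1[q^l_t>z]\le\theta\Big\}.$$

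Then $q_t(\theta)\le L$, and $q_t(\theta)=0$ whenever $u'_t\le\theta$. For adjacent periods $s$ and $t$, the inequalities $q^l_t\le q^l_s+R$ imply $q_t(\theta)\le q_s(\theta)+R$. Thus each of these schedules lies in $X$.

The function $q_t(\cdot)$ is the decreasing rearrangement of the values $q^l_t$ with weights $\lambda_l$, and it vanishes for $\theta\ge(1+I)N$. Integrating the schedules over $\theta\in[0,(1+I)N]$ therefore returns $(p,u')$. This proves (i).

*Part (ii).* Let $\rho$ be large, and put

$$\ell=\log_2\rho,\qquad R=\ell\,\underline P\le L,\qquad J=\lfloor\log_2(\rho/\ell^2)\rfloor,\qquad T=2^J-1.$$

Take $u_0=q_0=0$, $u_1=N=\lceil L/R\rceil$, $u_t=1$ for $t\ge2$, and $q_t=L$ for $t\ge1$. This satisfies Model I-E-T and has $p_t\ge\overline P$ for all $t\ge1$. Its total commitment is

$$\sum_tu_t\le\frac LR+2^J\le\frac{\rho\,(\ell+1)}{\ell^2}.$$

Every real schedule that contributes to this demand is down in period 0. We claim that, for $t=1,2,4,\dots,2^{J-1}$, such a schedule satisfies

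$$p_t\le(\underline P+R)\sum_{s=t}^{2t-1}u_s. \tag{13}$$

This is clear if $u_t=0$. Otherwise, let $n\ge1$ be the number of consecutive up periods from $t$ onward within $\{t,\dots,2t-1\}$. If $n=t$, then $q_t\le nR$ because $q_0=0$. If $n<t$, then $q_t\le nR$ because $q_{t+n}=0$. In both cases $p_t\le n(\underline P+R)$, which proves (13).

Inequality (13) is homogeneous, so it holds for $(p,u')$. Its $J$ blocks of periods are disjoint, and hence

$$\sum_tu'_t\ge\frac{J\,\overline P}{\underline P+R}=\frac{J\rho}{\ell+1}.$$

The ratio of the two total commitments is at least $J\ell^2/(\ell+1)^2=(1-o(1))\log_2\rho$. ∎
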